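# Sparse precision matrix estimation with a spectral side constraint: exact worst-case Hölder calmness and ADMM rates

Claude

*Autonomous unpublished manuscript*

**Abstract**
Covariance estimators built from incomplete data are often indefinite, and the graphical lasso may then need a side constraint. For a Frobenius ball, Zhang and Yang (2023) showed that the inverse Karush–Kuhn–Tucker (KKT) mapping is calm for every input and that the alternating direction method of multipliers (ADMM) converges linearly. We determine how far this extends among Schatten balls, for the splitting that keeps the constraint with the log-determinant. Both conclusions hold for every finite index, and both can fail for the spectral norm. In the spectral case with $n\ge5$ variables, the inverse KKT mapping is always Hölder calm of order $1/(2^{n-2}-1)$. ADMM with any fixed penalty parameter and any fixed step length below the golden ratio has primal–dual error $O(k^{-1/(2^{n-2}-2)})$. An explicit degenerate input with a unique KKT point shows that neither exponent can be improved. On this input the rate is attained, for all such parameters, from a nonempty open set of starting points, and the precision matrix iterates also converge sublinearly.

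**Keywords** Missing data · Side constraint · Gaussian graphical model · Hölder calmness · ADMM

## 1 Introduction

Suppose that a Gaussian vector in $\mathbb R^n$ is sampled repeatedly, with some coordinates missing from each sample. The zeros of its precision matrix encode conditional independence (Dempster 1972), and the graphical lasso estimates them by an $\ell_1$-penalized likelihood (Yuan and Lin 2007). With incomplete data, one replaces the sample covariance matrix by an inverse probability weighting (IPW) estimator $\hat s$ (Kolar and Xing 2012). This matrix may be indefinite, and the objective may then have no lower bound. A side constraint restores the existence of a solution (Loh and Wainwright 2015). We study the family

$$
\min_{x\succ0,\ x\in\mathcal C_p}\ -\log\det x+\langle\hat s,x\rangle+\lambda\|x\|_{1,\mathrm{off}},\qquad \mathcal C_p:=\{x\in\mathbb S^n:\|x\|_{(p)}\le\alpha\}, \tag{1.1}
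$$

where $\hat s$ is any symmetric matrix, $\lambda,\alpha>0$, and $\|x\|_{(p)}$ is the $\ell_p$ norm of the eigenvalues, $1\le p\le\infty$.

For $p=2$, Zhang and Yang (2023) proved that calmness of the inverse KKT mapping needs no assumption on the data. They deduced linear convergence of ADMM from Han et al. (2018). The case $p=\infty$ is the side constraint in the support recovery theory of Loh and Wainwright (2017). For it, Fan et al. (2019) proposed an ADMM whose steps are explicit because the constraint is kept with the log-determinant. They proved convergence and reported experiments that suggest a linear rate.

We ask whether the guarantee of Zhang and Yang extends to that algorithm and, if it does not, what replaces it. All results below concern the splitting of Fan et al. and fixed ADMM parameters. For $n\ge5$ put

$$
\theta:=\frac1{2^{n-2}-2}.
$$

- *Finite index.* For $p<\infty$, calmness and linear convergence hold for every input. This is the easy case, and it locates the boundary.
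- *Upper bounds for the spectral norm.* For $p=\infty$ and $n\ge5$, the inverse KKT mapping is Hölder calm of order $1/(2^{n-2}-1)$ for every input (Theorem 2.1). The primal–dual error of ADMM is $O(k^{-\theta})$. The root mean square error of the precision matrix over iterations $k+1,\dots,2k$ is $O(k^{-1/2-\theta})$ (Theorem 3.1).
- *Matching lower bounds.* For $p=\infty$, every $n\ge5$ and all $\lambda,\alpha>0$, one explicit input attains all three exponents (Theorems 4.1 and 4.2). The two rates are attained at all large $k$, from a nonempty open set of starting points.

With ten variables, for example, the worst-case primal–dual rate is $k^{-1/254}$. This happens although the objective is strongly convex, Slater's condition holds, and the solution and the multiplier are both unique. The input violates strict complementarity, so the lower bounds describe the worst case rather than the typical one (Remark 4.1).

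The closest earlier work concerns degenerate semidefinite systems. Calmness is known to fail for some convex semidefinite programs (Bonnans and Shapiro 2000; Cui et al. 2019). Sturm (2000) proved an error bound with exponent $2^{-d}$ for linear matrix inequalities. Here $d\le n-1$ counts the steps of facial reduction (Borwein and Wolkowicz 1981), and the exponent $2^{-(n-1)}$ can occur. Drusvyatskiy et al. (2017) derived the rate $O(k^{-1/(2^{d+1}-2)})$ for alternating projections, and Borwein et al. (2017) gave upper bounds for averaged iterations under Hölder regularity. Ochiai et al. (2024) showed that the alternating projection bound is attained for $d=2$ and $3\times3$ matrices, by starting near a slowest curve. We borrow the idea of such a curve, but we control the iterates by an energy inequality instead of explicit iteration formulas.

These examples are free to choose their linear constraints. In (1.1) the penalty and the constraint are prescribed, and only $\hat s$, $\lambda$ and $\alpha$ can be chosen. The multipliers solve a positive semidefinite completion problem with interval data, whose exact worst-case error bound exponent we show to be $2^{-(n-3)}$. For completion with equality data, Tanigawa (2017) constructed graphs of treewidth three that need $\lfloor(n-1)/3\rfloor$ facial reduction steps. Our instance loses one square root per additional variable. Its mechanism, a chain of taut pairs of links, is familiar in rigidity theory (Connelly and Gortler 2015; see also the Leonardo structures in Gortler et al. 2025). To our knowledge, neither a sublinear lower bound nor the exact exponents were known for (1.1).

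Section 2 develops the error bounds and Hölder calmness. Section 3 states the algorithm and proves the upper bounds on its rate. Section 4 constructs the worst-case instances, and Sect. 5 concludes. Three longer proofs are in the Appendix.

We write $\mathbb S^n$ and $\mathbb S^n_+$ for the symmetric and the positive semidefinite matrices, $\|\cdot\|$ for the Frobenius norm, $|\cdot|$ for the Euclidean norm, and $\|x\|_{1,\mathrm{off}}=\sum_{i\ne j}|x_{ij}|$. The indicator function, normal cone and relative interior of a convex set $\mathcal C$ are $\mathbb I_{\mathcal C}$, $N_{\mathcal C}$ and $\mathrm{ri}\,\mathcal C$. The point $\mathrm{Prox}_h(x)$ minimizes $h+\frac12\|\cdot-x\|^2$. Positive constants $c,C$, and those in $O(\cdot)$ and $\Theta(\cdot)$, may depend on the problem data and the algorithm parameters. In rate statements they may also depend on the starting point. Whenever $p=\infty$ we assume $n\ge5$, and we set

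$$
q:=1\quad(p<\infty),\qquad q:=2^{n-3}\quad(p=\infty).
$$

Thus $\theta=1/(2q-2)$ when $p=\infty$.

## 2 Tools and definitions

This section first treats a completion problem and then applies the result to the KKT system of (1.1).

### 2.1 Error bounds for boxes

We use three classical facts about finite-dimensional spaces.

**Lemma 2.1** *Let $\mathcal Q$ be a nonempty polyhedron and $\mathcal F$ a nonempty closed convex set.*

(a) (Hoffman 1952) *The distance to the solution set of a feasible finite system of linear inequalities is at most a constant times the largest violation.*

(b) (Rockafellar 1970, Theorem 20.2) *If $\mathcal Q\cap\mathrm{ri}\,\mathcal F=\emptyset$, then some hyperplane separates $\mathcal Q$ from $\mathcal F$ and does not contain $\mathcal F$.*

(c) (Bauschke et al. 1999, Corollary 3) *If $\mathcal Q\cap\mathrm{ri}\,\mathcal F\neq\emptyset$, then on each bounded set* $\mathrm{dist}(\cdot,\mathcal Q\cap\mathcal F)\le C\,[\mathrm{dist}(\cdot,\mathcal Q)+\mathrm{dist}(\cdot,\mathcal F)]$.

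**Definition 2.1** A *box with fixed diagonal* is a set $\mathcal Q=\{P\in\mathbb S^n:P_{ij}\in J_{ij}\text{ for all }i,j\}$, where the $J_{ij}=J_{ji}$ are nonempty compact intervals and each $J_{ii}$ is a single point. For a subspace $L\subseteq\mathbb R^n$, let $\mathcal F(L)$ be the cone of positive semidefinite matrices whose range lies in $L$.

**Proposition 2.1** *Let $n\ge5$, and let $\mathcal Q$ be a box with fixed diagonal that meets $\mathcal F(L)$. There is a constant $C$ such that*

$$
\mathrm{dist}(P,\mathcal Q\cap\mathcal F(L))\le C\,\mathrm{dist}(P,\mathcal Q)^{2^{-(n-3)}}
$$

*for all $P\in\mathcal F(L)$ with $\mathrm{dist}(P,\mathcal Q)\le1$.*

*Proof* See Appendix 6.1. □

Sturm's argument alone gives the exponent $2^{-(n-1)}$. The gain comes from a separate treatment of solution sets of rank at most two. Lemma 4.1 shows that no further gain is possible.

### 2.2 Hölder-like properties

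Define

$$
f(x):=-\log\det x+\langle\hat s,x\rangle+\mathbb I_{\mathcal C_p}(x),\qquad g(y):=\lambda\|y\|_{1,\mathrm{off}},
$$

with $f(x)=+\infty$ unless $x\succ0$. Then (1.1) reads

$$
\min_{x,y}\ f(x)+g(y)\quad\text{s.t.}\quad x-y=0. \tag{2.1}
$$

Every $x\in\mathrm{dom}f$ satisfies $0\prec x\preceq\alpha I$. Hence $f$ is strongly convex with modulus $\mu:=\alpha^{-2}$, and (1.1) has a unique solution $\bar x$. Write $N:=N_{\mathcal C_p}$. For $x\in\mathrm{dom}f$,

$$
-a\in\partial f(x)\iff x^{-1}-\hat s-a\in N(x). \tag{2.2}
$$

For $p<\infty$, the cone $N(x)$ is $\mathbb R_+x^{p-1}$ if $\|x\|_{(p)}=\alpha$, and $\{0\}$ otherwise. For $p=\infty$ it is $\mathcal F(\ker(\alpha I-x))$.

The sets

$$
\mathcal B:=\partial g(\bar x),\qquad \mathcal Q:=\bar x^{-1}-\hat s-\mathcal B
$$

are boxes with fixed diagonal. The subdifferential of $g$ is bounded, and $\partial g(y)\subseteq\mathcal B$ for $y$ near $\bar x$. Therefore

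$$
\mathrm{dist}(b,\mathcal B)\le C\|y-\bar x\|\qquad\text{for all }y\in\mathbb S^n,\ b\in\partial g(y). \tag{2.3}
$$

Since $g$ is finite, the multiplier set

$$
\mathcal Z:=\{z\in\mathcal B:-z\in\partial f(\bar x)\}=\bar x^{-1}-\hat s-\big(\mathcal Q\cap N(\bar x)\big) \tag{2.4}
$$

is nonempty. It is also compact and convex. The KKT mapping of (2.1) is

$$
R(x,y,z):=\big(x-\mathrm{Prox}_f(x-z),\ \ y-\mathrm{Prox}_g(y+z),\ \ x-y\big),
$$

and $R^{-1}(0)=\{\bar x\}\times\{\bar x\}\times\mathcal Z$.

**Definition 2.2** The mapping $R^{-1}$ is *Hölder calm of order* $\gamma>0$ at the origin for $\bar w\in R^{-1}(0)$ if $\mathrm{dist}(w,R^{-1}(0))\le C\|R(w)\|^\gamma$ for all $w$ near $\bar w$.

Because $R$ is continuous, the case $\gamma=1$ is ordinary calmness. For a pair with $-a\in\partial f(x)$, put

$$
\rho(x,a):=\|x-\bar x\|+\mathrm{dist}(a,\mathcal B).
$$

**Proposition 2.2** *For each $M>0$ there is a constant $C$ such that*

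$$
\mathrm{dist}(a,\mathcal Z)\le C\rho(x,a)^{1/q}
$$

*whenever $-a\in\partial f(x)$ and $\rho(x,a)\le M$.*

*Proof* The left side is bounded, so it suffices to consider small $\rho=\rho(x,a)$. Then $P:=x^{-1}-\hat s-a\in N(x)$ is bounded, and $x^{-1}-\bar x^{-1}=O(\rho)$. By (2.4),

$$
\mathrm{dist}(P,\mathcal Q)=O(\rho),\qquad \mathrm{dist}(a,\mathcal Z)\le\mathrm{dist}(P,\mathcal Q\cap N(\bar x))+O(\rho).
$$

Let $p<\infty$. If $\|\bar x\|_{(p)}<\alpha$, then $P=0$. Otherwise $P$ is a bounded nonnegative multiple of $x^{p-1}$, which is a smooth function of $x\succ0$. In both cases $\mathrm{dist}(P,N(\bar x))=O(\rho)$. The cone $N(\bar x)$ is polyhedral, so Lemma 2.1(a) gives the claim.

Let $p=\infty$, and let $\Pi$ be the orthogonal projector onto $L=\ker(\alpha I-\bar x)$. From $P(\alpha I-x)=0$ we get $P(\alpha I-\bar x)=O(\rho)$, and hence $P(I-\Pi)=O(\rho)$. Thus $\Pi P\Pi\in\mathcal F(L)$ is within $O(\rho)$ of $P$. Apply Proposition 2.1 to $\Pi P\Pi$. □

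**Theorem 2.1** *For all $\hat s,\lambda,\alpha$ and every KKT point $\bar w$, the triples $w=(x,y,z)$ near $\bar w$ satisfy*

$$
\mathrm{dist}(w,R^{-1}(0))\le C\|R(w)\|^{1/(2q-1)},\qquad \|x-\bar x\|\le C\|R(w)\|^{q/(2q-1)}. \tag{2.5}
$$

*In particular, $R^{-1}$ is calm if $p<\infty$. It is Hölder calm of order $1/(2^{n-2}-1)$ if $p=\infty$ and $n\ge5$.*

*Proof* Write $R(w)=(R_1,R_2,R_3)$, and assume $\varepsilon:=\|R(w)\|\le1$. Set

$$
x'=x-R_1,\quad a=z-R_1,\quad y'=y-R_2,\quad b=z+R_2.
$$

Then $-a\in\partial f(x')$ and $b\in\partial g(y')$, and both $a-b$ and $x'-y'$ are $O(\varepsilon)$. Let $\bar z$ be the point of $\mathcal Z$ nearest to $a$, and put $D=\|a-\bar z\|$ and $\delta=\|x'-\bar x\|$. Strong monotonicity of $\partial f$ and monotonicity of $\partial g$ give

$$
\begin{aligned}
\mu\delta^2&\le\langle\bar z-a,x'-\bar x\rangle+\langle b-\bar z,y'-\bar x\rangle\\
&=\langle\bar z-a,x'-y'\rangle+\langle b-a,y'-\bar x\rangle\le C\varepsilon(D+\delta+\varepsilon).
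\end{aligned}
$$

Hence $\delta^2\le C\varepsilon(D+\varepsilon)$. By (2.3) we have $\rho(x',a)\le C(\delta+\varepsilon)$, so Proposition 2.2 yields $D^{2q}\le C\varepsilon(D+\varepsilon)$. Either $D\le\varepsilon$ or $D^{2q-1}\le C\varepsilon$. In both cases $D=O(\varepsilon^{1/(2q-1)})$, and then $\delta=O(\varepsilon^{q/(2q-1)})$. Since $x-x'$, $y-x'$ and $z-a$ are $O(\varepsilon)$, (2.5) follows. □

## 3 ADMM algorithm

Fix a penalty parameter $\sigma>0$ and a step length $\tau\in(0,(1+\sqrt5)/2)$. ADMM for (2.1) takes the following form. For $p=\infty$ and $\tau=1$, it is the iteration of Fan et al. (2019, Algorithm 1) with the penalty $g$.

> **Algorithm 1** Choose $x^0,z^0\in\mathbb S^n$. For $k=0,1,\dots$:
>
> **Step 1.** $y^{k+1}=\mathrm{Prox}_{g/\sigma}(x^k+z^k/\sigma)$.
>
> **Step 2.** $x^{k+1}=\mathrm{Prox}_{f/\sigma}(y^{k+1}-z^k/\sigma)$.
>
> **Step 3.** $z^{k+1}=z^k+\tau\sigma(x^{k+1}-y^{k+1})$.

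### 3.1 Convergence analysis

For $k\ge1$ define

$$
r^k:=x^k-y^k,\qquad a^k:=z^{k-1}+\sigma r^k=z^k+(1-\tau)\sigma r^k,\qquad b^k:=a^k-\sigma(x^k-x^{k-1}),
$$

$$
\delta_k:=\|x^k-\bar x\|+\|x^k-x^{k-1}\|+\|r^k\|.
$$

The optimality conditions of Steps 1 and 2, together with (2.3), give

$$
-a^k\in\partial f(x^k),\qquad b^k\in\partial g(y^k),\qquad \rho(x^k,a^k)+\|a^k-z^k\|\le C\delta_k. \tag{3.1}
$$

Since $\tau^2<\tau+1$, we can fix $\beta$ with $(1-\tau)^2<\beta<2-\tau$. Put

$$
V_k(z):=\frac1{\tau\sigma}\|z^k-z\|^2+\sigma\|x^k-\bar x\|^2+\beta\sigma\|r^k\|^2,
$$

$$
\phi(z):=f(\bar x)+\langle z,\bar x\rangle-\min_x\{f(x)+\langle z,x\rangle\}.
$$

The function $\phi$ is convex and nonnegative, and it vanishes on $\mathcal Z$.

The next lemma is the classical energy estimate for ADMM (Fortin and Glowinski 1983), written for a comparison point that need not be a multiplier. The lower bound depends on this freedom.

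**Lemma 3.1** *There is $c_0>0$, depending only on $\alpha,\sigma,\tau,\beta$, such that for all $z\in\mathcal B$ and $k\ge1$,*

$$
V_{k+1}(z)+c_0\delta_{k+1}^2\le V_k(z)+2\phi(z). \tag{3.2}
$$

*Proof* See Appendix 6.2. □

When $z^k$ converges to $z^\infty$, we measure the primal–dual error and the precision matrix error by

$$
e_k:=\|x^k-\bar x\|+\|y^k-\bar x\|+\|z^k-z^\infty\|,\qquad A_k:=\Big(\frac1k\sum_{j=k+1}^{2k}\|x^j-\bar x\|^2\Big)^{1/2}.
$$

**Theorem 3.1** *For all $\hat s,\lambda,\alpha$ and every starting point, Algorithm 1 converges to a KKT point $(\bar x,\bar x,z^\infty)$. If $p<\infty$, then $e_k=O(\varrho^k)$ for some $\varrho\in(0,1)$. If $p=\infty$ and $n\ge5$, then*

$$
e_k=O(k^{-\theta}),\qquad A_k=O(k^{-1/2-\theta}).
$$

*Proof* Let $U_k:=\min_{z\in\mathcal Z}V_k(z)$. By (3.2), the iterates are bounded and $U_{k+1}+c_0\delta_{k+1}^2\le U_k$. Proposition 2.2 and (3.1) give $U_k\le C\delta_k^{2/q}$. Hence

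$$
U_{k+1}+cU_{k+1}^q\le U_k.
$$

For $q=1$, the sequence $U_k$ decays geometrically. For $q>1$ and $U_{k+1}>0$,

$$
U_{k+1}^{1-q}-U_k^{1-q}\ \ge\ \frac{1-(1+cU_{k+1}^{q-1})^{1-q}}{U_{k+1}^{q-1}}.
$$

The right side is bounded below by a positive constant, because $U_{k+1}\le U_1$. Summation gives $U_k=O(k^{-1/(q-1)})=O(k^{-2\theta})$.

If $z\in\mathcal Z$ attains $U_k$, then $V_l(z)\le U_k$ for all $l\ge k$. Thus $\|z^l-z^k\|\le2\sqrt{\tau\sigma U_k}$. It follows that $z^k$ converges to some $z^\infty\in\mathcal Z$ and that $e_k=O(\sqrt{U_k})$. Finally,

$$
kA_k^2\le\sum_{j>k}\delta_j^2\le U_k/c_0.\qquad\square
$$

### 3.2 Implementation details

- *The two steps.* Step 1 soft-thresholds the off-diagonal entries at level $\lambda/\sigma$. Step 2 keeps the eigenvectors of $y^{k+1}-(z^k+\hat s)/\sigma$ and changes its eigenvalues $d_i$. For $p=\infty$ they become $\min\{\alpha,\frac12(d_i+\sqrt{d_i^2+4/\sigma})\}$. For $p<\infty$ they solve a convex problem in $n$ scalar variables.
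- *Where the constraint is placed.* Zhang and Yang attach the Frobenius ball to $g$. Their proximal mapping is explicit because projection onto that ball is a rescaling, which preserves signs and zeros. Eigenvalue clipping does not preserve them, and evaluating the proximal mapping of $g+\mathbb I_{\mathcal C_\infty}$ is itself a semidefinite program. Our lower bounds do not concern methods that receive this mapping as an oracle.
- *Stopping.* Near the KKT set, a residual $\varepsilon$ certifies the precision matrix to accuracy $O(\varepsilon)$ when $p<\infty$. When $p=\infty$ it certifies $O(\varepsilon^{q/(2q-1)})$, which is little better than $O(\sqrt\varepsilon)$. Theorem 4.1 shows that this exponent is exact.

## 4 Worst-case instances

Throughout this section $p=\infty$, $n\ge5$, $q=2^{n-3}$, and $\lambda,\alpha>0$ are arbitrary. Take any basis $v_1,v_2,v_3$ of $\mathbb R^3$ and continue it by

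$$
v_j=v_{j-1}+v_{j-3},\qquad 4\le j\le n.
$$

Any three consecutive vectors again form a basis. Let $G_{ij}=\langle v_i,v_j\rangle$. Let $T$ be the symmetric matrix with

$$
T_{12}=T_{13}=T_{23}=-1,\qquad T_{j,j-1}=T_{j,j-3}=1\quad(4\le j\le n),
$$

and zeros at all remaining pairs of indices. The input is

$$
\hat s:=\alpha^{-1}I-G-\lambda T. \tag{4.1}
$$

We have $N(\alpha I)=\mathbb S^n_+$, $G\succeq0$ and $\lambda T\in\partial g(\alpha I)$. By (2.2), the solution is $\bar x=\alpha I$, and $\bar z:=\lambda T$ is a multiplier. Moreover,

$$
\mathcal B=\{z:z_{ii}=0,\ |z_{ij}|\le\lambda\},\qquad \mathcal Q=G+\bar z-\mathcal B.
$$

Thus $G+\Delta\in\mathcal Q$ implies

$$
\Delta_{ii}=0,\qquad T_{ij}\Delta_{ij}\ge0\qquad\text{for all }i,j, \tag{4.2}
$$

and the converse holds when $\|\Delta\|\le\lambda$.

**Lemma 4.1** *There is $H\in\mathbb S^n$ with $\|H\|=1$ and the following properties.*

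(a) *If $P\succeq0$ and $\varepsilon:=\mathrm{dist}(P,\mathcal Q)\le1$, then $\|P-G\|=O(\varepsilon^{1/q})$ and $\mathrm{dist}(P-G,\mathbb RH)=O(\varepsilon^{2/q})$.*

(b) *For each small $t>0$ there is $P(t)\succeq0$ with $P(t)=G+tH+O(t^2)$ and $\mathrm{dist}(P(t),\mathcal Q)=O(t^q)$.*

*Proof* See Appendix 6.3. □

Taking $\varepsilon=0$ in (a) gives $\mathcal Q\cap\mathbb S^n_+=\{G\}$. Hence $(\bar x,\bar x,\bar z)$ is the only KKT point. Part (b) then shows that Proposition 2.1 is sharp. The second estimate in (a) says that the largest errors occur along a single line. We put $E:=-H$ and restate the lemma for multipliers.

**Lemma 4.2** (a) *For each $M>0$, the pairs with $-a\in\partial f(x)$ and $\rho(x,a)\le M$ satisfy*

$$
\mathrm{dist}(a-\bar z,\mathbb RE)\le C\rho(x,a)^{2/q}.
$$

(b) *There is $C_1>0$ such that, for each small $t>0$, some $z(t)\in\mathcal B$ satisfies*

$$
z(t)=\bar z+tE+O(t^2),\qquad \phi(z(t))\le C_1t^{2q}.
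$$

*Proof* (a) It suffices to consider small $\rho=\rho(x,a)$. The matrix $P=x^{-1}-\hat s-a$ is positive semidefinite by (2.2). It satisfies $P-G=\bar z-a+O(\rho)$ and $\mathrm{dist}(P,\mathcal Q)=O(\rho)$. Apply Lemma 4.1(a).

(b) Let $z'=\bar z+G-P(t)$, and let $z(t)$ be the projection of $z'$ onto $\mathcal B$. Then $\|z(t)-z'\|=\mathrm{dist}(P(t),\mathcal Q)=O(t^q)$, which gives the expansion of $z(t)$. By (2.2), $-z'\in\partial f(\bar x)$. Strong convexity therefore gives, for all $x$,

$$
f(x)-f(\bar x)+\langle z(t),x-\bar x\rangle\ge\langle z(t)-z',x-\bar x\rangle+\frac\mu2\|x-\bar x\|^2\ge-\frac{\|z(t)-z'\|^2}{2\mu}.
$$

Hence $\phi(z(t))=O(t^{2q})$. □

### 4.1 Lower bound 1: the KKT mapping

**Theorem 4.1** *For the input (4.1), neither exponent in (2.5) can be increased. In particular, $R^{-1}$ is not calm at the origin for the unique KKT point, and its best Hölder order there is exactly $1/(2^{n-2}-1)$.*

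*Proof* Let $x(z)$ minimize $f+\langle z,\cdot\rangle$. Because $f$ is strongly convex, $x(\cdot)$ is Lipschitz, $x(\bar z)=\bar x$, and $\nabla\phi(z)=\bar x-x(z)$. For small $t>0$, let $\hat z$ minimize

$$
\phi(z)+16C_1t^{2q-2}\|z-z(t)\|^2\quad\text{over }z\in\mathcal B.
$$

Comparison with $z(t)$ gives $\|\hat z-z(t)\|\le t/4$. Hence $t/2\le\|\hat z-\bar z\|\le2t$. Put

$$
\hat x=x(\hat z),\qquad \hat y=\hat x-32C_1t^{2q-2}(\hat z-z(t)).
$$

Optimality of $\hat z$ means that $\hat y-\bar x\in N_{\mathcal B}(\hat z)$. Now $g$ is the support function of $\mathcal B$, and $\bar x$ is diagonal. So $\hat z\in\partial g(\hat y-\bar x)=\partial g(\hat y)$, and

$$
R(\hat x,\hat y,\hat z)=(0,0,\hat x-\hat y),\qquad \|R(\hat x,\hat y,\hat z)\|\le8C_1t^{2q-1}.
$$

The triple tends to the KKT point as $t\downarrow0$, and its distance from that point is at least $t/2$. Also $\rho(\hat x,\hat z)=\|\hat x-\bar x\|$, so Proposition 2.2 gives $\|\hat x-\bar x\|\ge ct^q$. Both claims follow. □

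### 4.2 Lower bound 2: the ADMM iterates

A poor error bound does not by itself show that a given run is slow, since the run might avoid the bad region. We prove that a run close to the curve $z(t)$ must stay near it for a long time. During that time it becomes aligned with the curve again, so the argument can be repeated.

**Theorem 4.2** *Consider the input (4.1), and fix $\sigma>0$ and $\tau\in(0,(1+\sqrt5)/2)$.*

(a) *There is a nonempty open set of starting points $(x^0,z^0)$, whose closure contains $(\bar x,\bar z)$, from which Algorithm 1 satisfies*

$$
e_k=\Theta(k^{-\theta}),\qquad A_k=\Theta(k^{-1/2-\theta}),
$$

*and $\|x^k-\bar x\|+\|x^{k-1}-\bar x\|\ge ck^{-1/2-\theta}$ for all large $k$.*

(b) *If $\tau=1$ and $\sigma\alpha>2(n-1)\lambda$, the same conclusions hold for some starting point with $x^0\succ0$ and $z^0=0$.*

Part (b) covers the form of initialization used by Fan et al. (2019).

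*Proof* Theorem 3.1 gives the upper bounds. For the lower bounds we consider only runs with $V_1(\bar z)\le1$. By (3.2), they satisfy $V_k(\bar z)\le V_1(\bar z)$ and $\delta_k^2\le1/c_0$ for $k\ge2$. By (3.1), Proposition 2.2 and Lemma 4.2(a) then apply to $(x^k,a^k)$, $k\ge2$, with constants independent of the run.

By the definition of $V_k$, there is $C_2>0$ such that

$$
\max\{\|z^k-z\|,\|a^k-z\|\}\le C_2V_k(z)^{1/2}\qquad\text{for all }z\text{ and }k\ge1. \tag{4.3}
$$

Put $\kappa=1/(8C_2)$. Let $t_0>0$ be a sufficiently small constant, independent of the run, and assume

$$
V_1(\bar z)<\min\{1,\ t_0^2/C_2^2\}. \tag{4.4}
$$

Call $(k,t)$ *aligned* if $k\ge1$, $0<t\le t_0$ and $V_k(z(t))<\kappa^2t^2$.

*Step 1: an aligned run moves slowly.* Let $(k,t)$ be aligned, and put

$$
K=\lfloor\kappa^2t^{2-2q}/(2C_1)\rfloor.
$$

For small $t_0$ we have $K\ge2$ and $K\ge ct^{2-2q}$. Summing (3.2) with $z=z(t)$ gives

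$$
V_l(z(t))+c_0\sum_{j=k+1}^{l}\delta_j^2\le2\kappa^2t^2,\qquad k\le l\le k+K. \tag{4.5}
$$

By (4.3), both $z^l$ and $a^l$ lie within $t/4$ of $z(t)$. For small $t_0$ we also have $\|z(t)-\bar z-tE\|\le t/4$. Hence

$$
\|z^l-\bar z-tE\|\le t/2,\qquad\|a^l-\bar z-tE\|\le t/2,\qquad k\le l\le k+K. \tag{4.6}
$$

*Step 2: alignment recurs.* By (4.5), some integer $k'\in(k+K/2,\,k+K]$ satisfies

$$
\delta_{k'}^2\le\frac{4\kappa^2t^2}{c_0K}=O(t^{2q}).
$$

Put $t'=\langle a^{k'}-\bar z,E\rangle$. Then $t/2\le t'\le3t/2$ by (4.6), and $t'\le t_0$ by (4.3) and (4.4). Lemma 4.2(a) and (3.1) give

$$
a^{k'}-\bar z-t'E=O(\delta_{k'}^{2/q})=O(t^2).
$$

By Lemma 4.2(b) and (3.1), it follows that $z^{k'}-z(t')=O(t^2)$. Thus $V_{k'}(z(t'))=O(t^4)$. For small $t_0$ this is less than $\kappa^2t^2/4\le\kappa^2t'^2$, so $(k',t')$ is aligned.

*Step 3: the rates.* Suppose that $(1,t)$ is aligned for some $t$. Repeating Step 2 produces aligned pairs $(k_i,t_i)$, $i\ge1$, with $k_i\to\infty$ and

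$$
k_{i+1}\ge ct_i^{2-2q},\qquad t_{i+1}\ge t_i/2.
$$

For $k_{i+1}\le l\le k_{i+2}$, apply (4.6) to the pair $(k_{i+1},t_{i+1})$. This gives

$$
\min\{\|z^l-\bar z\|,\|a^l-\bar z\|\}\ge t_{i+1}/2\ge t_i/4\ge c\,l^{-\theta}.
$$

Hence $e_l\ge cl^{-\theta}$ for all large $l$. For the present input, $\partial g(y)\subseteq\mathcal B$ for every $y$, so $b^l\in\mathcal B$. Proposition 2.2 now gives

$$
\|x^l-\bar x\|+\sigma\|x^l-x^{l-1}\|\ge\rho(x^l,a^l)\ge c\|a^l-\bar z\|^q\ge c\,l^{-q\theta}.
$$

Since $q\theta=\frac12+\theta$, this proves the bound for consecutive iterates, and with it the lower bound on $A_k$.

*Step 4: starting points.* Let $\mathcal O$ be the set of starting points for which (4.4) holds and $(1,t)$ is aligned for some $t$. It is open, because one iteration is a continuous map.

Start from $(\bar x,z(t))$. Then $y^1=\bar x$, because $z(t)\in\partial g(\bar x)$. The point $x^1$ minimizes $f(x)+\langle z(t),x\rangle+\frac\sigma2\|x-\bar x\|^2$. Comparison with $\bar x$ gives $\frac\sigma2\|x^1-\bar x\|^2\le\phi(z(t))$. Therefore $V_1(z(t))=O(t^{2q})$ and $V_1(\bar z)=O(t^2)$. So $(\bar x,z(t))\in\mathcal O$ for all small $t$, which proves (a).

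For (b), fix such a $t$ and take

$$
z^0=0,\qquad x^0=\alpha I-\sigma^{-1}\big(z(t)+\lambda\,\mathrm{sgn}\,z(t)\big),
$$

where the sign is entrywise and $\mathrm{sgn}\,0=0$. The matrix $x^0$ is strictly diagonally dominant with positive diagonal, so $x^0\succ0$. Soft-thresholding gives $y^1=\bar x-z(t)/\sigma$. As $\tau=1$,

$$
x^1=\mathrm{Prox}_{f/\sigma}(\bar x-z(t)/\sigma),\qquad z^1=z(t)+\sigma(x^1-\bar x).
$$

The starting point $(\bar x,z(t))$ produces the same pair $(x^1,z^1)$. The two runs coincide from then on. □

### 4.3 Instances from missing data

Take $n=5$, the standard basis, $\lambda=1$ and $\alpha=1/4$. Then (4.1) is

$$
\hat s=\begin{pmatrix}3&1&1&-2&-1\\1&3&1&0&-2\\1&1&3&-2&-1\\-2&0&-2&2&-3\\-1&-2&-1&-3&1\end{pmatrix}.
$$

The exact Hölder order is $1/7$. The runs in Theorem 4.2 have $e_k=\Theta(k^{-1/6})$ and $A_k=\Theta(k^{-2/3})$. A side constraint is needed here: for $u=(0,0,0,1,1)^T$ we have $u^T\hat su+g(uu^T)=-1$, so the unconstrained objective tends to $-\infty$ along $I+tuu^T$.

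Such instances exist for every $n\ge5$. For a multiple of the standard basis, every row of $G$ has a nonzero off-diagonal entry. The largest eigenvalue of $G$ therefore exceeds $\max_iG_{ii}$. Scale the basis so that $\alpha^{-1}$ lies strictly between these two numbers. Then $\hat s$ has positive diagonal, and for small $\lambda$ a top eigenvector $u$ of $G$ gives the same unboundedness.

Every symmetric matrix $\hat s$ with positive diagonal is the IPW estimator of Kolar and Xing (2012) for some incomplete data set. That estimator centers each coordinate by its observed mean, and averages each product over the samples in which both coordinates are observed. For each $i<j$, use two samples observed only at $i,j$, with values $\pm(1,\hat s_{ij})$. For each $i$, add pairs of samples observed only at $i$, with values $\pm c_i$. All means vanish and the off-diagonal entries are correct. With enough added pairs, $c_i$ can be chosen to match $\hat s_{ii}$.

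**Remark 4.1** The instances are degenerate. If the strict complementarity condition $0\in\mathrm{ri}\,\partial(f+g)(\bar x)$ holds, then $\mathcal Q$ meets $\mathrm{ri}\,N(\bar x)$. Lemma 2.1(c) then replaces Proposition 2.1, and the proofs of Theorems 2.1 and 3.1 work with $q=1$. Kang et al. (2025) prove linear convergence under strict complementarity for linear semidefinite programs. The condition holds for almost every linear perturbation of a convex function (Drusvyatskiy and Lewis 2011), which agrees with the experiments of Fan et al. (2019).

However, the generic linear rate is not locally uniform. Fix a starting point in $\mathcal O$. Each $x^k$ and $\bar x$ depends continuously on $\hat s$. A bound $\|x^k-\bar x\|\le C\varrho^k$ with common $C$ and $\varrho<1$, valid for a dense set of inputs near (4.1), would therefore hold at (4.1) and contradict Theorem 4.2.

## 5 Conclusion

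For the splitting (2.1), the calmness and linear convergence that Zhang and Yang obtained for a Frobenius ball hold for all inputs and every Schatten ball of finite index. For the spectral ball and $n\ge5$, the exact worst-case Hölder order is $1/(2^{n-2}-1)$, and the exact worst-case primal–dual rate of ADMM is $k^{-1/(2^{n-2}-2)}$. No fixed penalty parameter or step length below the golden ratio improves this exponent. The results are asymptotic in $k$ for fixed $n$, and they do not cover variants whose parameters keep changing during the run.

## 6 Appendix

### 6.1 Proof of Proposition 2.1

Put $q=2^{n-3}$, $\mathcal S=\mathcal Q\cap\mathcal F(L)$ and $\varepsilon=\mathrm{dist}(P,\mathcal Q)$. The matrices $P$ under consideration are bounded, so we may assume that $\varepsilon$ is small.

*Facial reduction.* This part follows Sturm (2000). Set $L_0=L$, and let $\Pi_i$ be the orthogonal projector onto $L_i$. Suppose that $\mathcal S\subseteq\mathcal F(L_i)$ and $\mathcal Q\cap\mathrm{ri}\,\mathcal F(L_i)=\emptyset$. Lemma 2.1(b) gives a separating hyperplane. It passes through the origin, because $\mathcal F(L_i)$ is a cone that meets $\mathcal Q$. Thus there is $W_i\in\mathbb S^n$ with

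$$
\langle W_i,\cdot\rangle\le0\ \text{ on }\mathcal Q,\qquad 0\ne\Pi_iW_i\Pi_i\succeq0.
$$

Put $L_{i+1}=L_i\cap\ker(\Pi_iW_i\Pi_i)$. This is a proper subspace of $L_i$, and $\mathcal S\subseteq\mathcal F(L_{i+1})$. After $d$ steps the process stops, with $\mathcal Q\cap\mathrm{ri}\,\mathcal F(L_d)\ne\emptyset$ and $\mathcal S=\mathcal Q\cap\mathcal F(L_d)$. The number $r=\dim L_d$ is the largest rank in $\mathcal S$, and

$$
d+r\le\dim L\le n. \tag{6.1}
$$

Let $m_i=\mathrm{tr}((I-\Pi_i)P)$, so that $m_0=0$. Since $P\succeq0$, we have $\|P-\Pi_iP\Pi_i\|\le2\sqrt{m_i\,\mathrm{tr}P}$. Also $\Pi_i-\Pi_{i+1}\preceq C\,\Pi_iW_i\Pi_i$. Hence

$$
m_{i+1}-m_i\le C\langle W_i,\Pi_iP\Pi_i\rangle\le C(\varepsilon+\sqrt{m_i}).
$$

By induction, $m_i=O(\varepsilon^{2^{1-i}})$ for $1\le i\le d$. Lemma 2.1(c) now gives

$$
\mathrm{dist}(P,\mathcal S)\le C(\varepsilon+\sqrt{m_d})=O(\varepsilon^{2^{-d}}). \tag{6.2}
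$$

This proves the proposition when $d\le n-3$.

*Low rank.* From now on $d\ge n-2$, so $r\le2$. Put $\eta=\varepsilon^{1/q}\ge\sqrt\varepsilon$. If $d=n-2$, then $m_d=O(\eta)$.

Write $J_{ii}=\{\ell_i^2\}$ with $\ell_i\ge0$, and let $I_+=\{i:\ell_i>0\}$. An eigendecomposition gives $P_{ij}=\langle u_i,u_j\rangle$ with $u_i=(u_i',u_i'')\in\mathbb R^r\times\mathbb R^{n-r}$, where the first $r$ coordinates belong to the largest eigenvalues. The sum of the $n-r$ smallest eigenvalues is at most the trace on any subspace of dimension $n-r$. Therefore

$$
\sum_i|u_i''|^2\le m_d,\qquad\text{and}\qquad |u_i|\le\sqrt\varepsilon\quad(i\notin I_+). \tag{6.3}
$$

By (6.1), four cases remain.

*Case 1: $r=0$.* Here $\mathcal S=\{0\}$ and all $\ell_i$ vanish. So $\|P\|\le\mathrm{tr}P\le n\varepsilon$.

*Case 2: $r=1$ and $d=n-2$.* Since the diagonal is fixed, $\mathcal S=\{hh^T\}$ for a vector $h$ with $|h_i|=\ell_i$. The $u_i'$ are scalars, and $(u_i')^2=h_i^2+O(\eta)$ by (6.3). By (6.2) and (6.3), $u_i'u_j'\to h_ih_j$ uniformly as $\varepsilon\to0$. After a common change of sign, $u_i'$ therefore has the sign of $h_i$ for all $i\in I_+$. It follows that $u_i'=h_i+O(\eta)$ on $I_+$. The same holds off $I_+$ by (6.3). Thus $P=hh^T+O(\eta)$.

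*Case 3: $r=1$ and $d=n-1$.* Again $\mathcal S=\{hh^T\}$, and now $L=\mathbb R^n$. Join distinct $i,j\in I_+$ by an edge if $J_{ij}/(h_ih_j)\subseteq[1,\infty)$.

This graph is connected. Otherwise, write $h=h'+h''$, where $h'$ is the restriction of $h$ to one component. For small $\omega>0$, the matrix

$$
(1-\omega)hh^T+\omega\,(h'h'^T+h''h''^T)
$$

would be a member of $\mathcal S$ of rank two, since it only shrinks entries at pairs that are not edges.

On every edge,

$$
\Big|\frac{u_i}{h_i}-\frac{u_j}{h_j}\Big|^2=\frac{P_{ii}}{h_i^2}+\frac{P_{jj}}{h_j^2}-\frac{2P_{ij}}{h_ih_j}\le C\varepsilon.
$$

By connectedness, the same bound holds for all $i,j\in I_+$, with a larger constant. With (6.3), this gives $P=hh^T+O(\sqrt\varepsilon)$.

*Case 4: $r=2$.* Now $d=n-2$ and $L=\mathbb R^n$. For $i\in I_+$, (6.3) gives angles $\psi_i\in[0,2\pi]$ with

$$
u_i'=\ell_i(\cos\psi_i,\sin\psi_i)+O(\eta).
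$$

For distinct $i,j\in I_+$ define

$$
K_{ij}=[-1,1]\cap\frac{J_{ij}}{\ell_i\ell_j},\qquad \Psi_{ij}=\{\psi\in\mathbb R:\cos\psi\in K_{ij}\}.
$$

These sets are nonempty because $\mathcal S\ne\emptyset$. We claim that

$$
\mathrm{dist}(\psi_i-\psi_j,\Psi_{ij})=O(\eta). \tag{6.4}
$$

First suppose that $K_{ij}=\{\chi\}$ with $\chi\in\{1,-1\}$. As in Case 3, $|u_i/\ell_i-\chi u_j/\ell_j|^2\le C\varepsilon$. The same bound holds for $u_i'$ and $u_j'$, and (6.4) follows.

Now suppose that $K_{ij}$ is neither $\{1\}$ nor $\{-1\}$. By (6.3), $\cos(\psi_i-\psi_j)$ is within $O(\eta)$ of $K_{ij}$. If it lies outside $K_{ij}$, the nearest endpoint belongs to $(-1,1)$. The function $\arccos$ is Lipschitz near that endpoint, and (6.4) follows again.

For each pair $i<j$ in $I_+$, choose a connected component of $\Psi_{ij}$ nearest to $\psi_i-\psi_j$. Require that $\psi_i'-\psi_j'$ lie in this closed interval. This is a system of linear inequalities in $\psi'$, and $\psi$ violates it by $O(\eta)$. Only finitely many such systems can occur. For each infeasible one, the largest violation has a positive minimum. So for small $\varepsilon$ the chosen system is feasible, and Lemma 2.1(a) gives a solution $\psi'=\psi+O(\eta)$.

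Take the Gram matrix of the vectors $\ell_i(\cos\psi_i',\sin\psi_i')$ for $i\in I_+$ and of zero vectors for $i\notin I_+$. For $i\notin I_+$ we have $0\in J_{ij}$, because $\mathcal S\neq\emptyset$. Hence this matrix lies in $\mathcal Q\cap\mathbb S^n_+=\mathcal S$. By (6.3), it is within $O(\eta)$ of $P$. □

### 6.2 Proof of Lemma 3.1

A superscript $+$ denotes the index $k+1$, and $h:=x^+-x^k$. Strong convexity with (3.1), and the definition of $\phi$, give

$$
f(\bar x)-f(x^+)\ge\langle a^+,x^+-\bar x\rangle+\frac\mu2\|x^+-\bar x\|^2,
$$

$$
f(x^+)-f(\bar x)\ge-\langle z,x^+-\bar x\rangle-\phi(z).
$$

Since $z\in\partial g(\bar x)$, we also have $\langle b^+-z,y^+-\bar x\rangle\ge0$. Add these three inequalities and substitute $b^+=a^+-\sigma h$ and $y^+=x^+-r^+$. After multiplication by two,

$$
\mu\|x^+-\bar x\|^2-2\phi(z)\le2\langle z-a^+,r^+\rangle-2\sigma\langle h,x^+-\bar x\rangle+2\sigma\langle h,r^+\rangle. \tag{6.5}
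$$

The first two terms on the right are

$$
2\langle z-a^+,r^+\rangle=\frac{\|z^k-z\|^2-\|z^+-z\|^2}{\tau\sigma}-(2-\tau)\sigma\|r^+\|^2,
$$

$$
-2\sigma\langle h,x^+-\bar x\rangle=\sigma\big(\|x^k-\bar x\|^2-\|x^+-\bar x\|^2-\|h\|^2\big).
$$

For the third, monotonicity of $\partial f$ gives $\langle a^+-a^k,h\rangle\le0$, and $a^+-a^k=\sigma(r^+-(1-\tau)r^k)$. Hence

$$
2\langle h,r^+\rangle\le2(1-\tau)\langle h,r^k\rangle\le\beta\|r^k\|^2+\frac{(1-\tau)^2}{\beta}\|h\|^2.
$$

Substitution in (6.5) yields

$$
V_{k+1}(z)+\mu\|x^+-\bar x\|^2+\sigma\Big(1-\frac{(1-\tau)^2}\beta\Big)\|h\|^2+\sigma(2-\tau-\beta)\|r^+\|^2\le V_k(z)+2\phi(z).
$$

The three coefficients are positive. Take $c_0$ to be one third of the smallest. □

### 6.3 Proof of Lemma 4.1

For $4\le j\le n$, let $\nu_j\in\mathbb R^3$ be orthogonal to $v_{j-1}$ and $v_{j-3}$, with $\langle\nu_j,v_{j-2}\rangle=1$. Then $\nu_j$ is also orthogonal to $v_j$. Define

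$$
H_{ni}=H_{in}=\langle\nu_n,v_i\rangle\quad(1\le i\le n),\qquad H_{ij}=0\quad(i,j<n).
$$

We prove (a) and (b) for this nonzero matrix. Normalizing $H$ and rescaling $t$ then gives the lemma.

(a) Write $P=G+\Delta$ as the Gram matrix of vectors $u_1,\dots,u_n$, which are bounded. Put $d_j=u_j-u_{j-1}-u_{j-3}$ and $\varepsilon_i=\varepsilon^{2^{-i}}$. By (4.2), $|\Delta_{ii}|\le\varepsilon$ and $T_{ij}\Delta_{ij}\ge-\varepsilon$. The recurrence for the $v_j$ gives, for $j\ge4$ and all $i$,

$$
\langle d_j,u_i\rangle=\Delta_{ji}-\Delta_{j-1,i}-\Delta_{j-3,i}, \tag{6.6}
$$

$$
|d_j|^2+2\Delta_{j,j-1}+2\Delta_{j,j-3}=2\Delta_{j-1,j-3}+O(\varepsilon). \tag{6.7}
$$

Each term on the left of (6.7) is at least $-2\varepsilon$.

Since $\Delta_{31}\le\varepsilon$, (6.7) with $j=4$ shows that $|d_4|^2$, $\Delta_{43}$, $\Delta_{41}$ and $\Delta_{31}$ are $O(\varepsilon)$. By (6.6),

$$
\Delta_{42}=\Delta_{32}+\Delta_{12}+O(\varepsilon_1).
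$$

Here $\Delta_{32},\Delta_{12}\le\varepsilon$, while (6.7) with $j=5$ gives $\Delta_{42}\ge-C\varepsilon$. So these three entries are $O(\varepsilon_1)$. The leading $4\times4$ block of $\Delta$ is therefore $O(\varepsilon_1)$.

Let $5\le j\le n$, and suppose that the leading block of order $j-1$ is $O(\varepsilon_{j-4})$. By (6.7),

$$
|d_j|^2,\ \Delta_{j,j-1},\ \Delta_{j,j-3}=O(\varepsilon_{j-4}). \tag{6.8}
$$

By (6.6), the leading block of order $j$ is then $O(\varepsilon_{j-3})$. Induction gives $\Delta=O(\varepsilon_{n-3})=O(\varepsilon^{1/q})$.

For the second estimate, note that $\varepsilon_{n-4}=\varepsilon^{2/q}$. We have shown that the leading block of order $n-1$ and the vectors $d_4,\dots,d_{n-1}$ are $O(\varepsilon^{2/q})$. Put

$$
\xi_i=\Delta_{ni}-\Delta_{n,n-2}H_{ni}.
$$

Then $\xi_{n-2}=0$ and $\xi_n=O(\varepsilon)$, and (6.8) shows that $\xi_{n-1}$ and $\xi_{n-3}$ are $O(\varepsilon^{2/q})$. The numbers $H_{ni}$ satisfy the same recurrence as the $v_i$. Thus (6.6) with $i=n$ gives

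$$
\xi_{j-3}=\xi_j-\xi_{j-1}+O(\varepsilon^{2/q}),\qquad4\le j\le n-1.
$$

By downward induction, every $\xi_i$ is $O(\varepsilon^{2/q})$. Hence $\Delta-\Delta_{n,n-2}H=O(\varepsilon^{2/q})$.

(b) We construct vectors $u_j\in\mathbb R^3$ that depend continuously on a small parameter $\eta_3>0$. The leading $3\times3$ block of $G$ is positive definite. So we can choose $u_i=v_i+O(\eta_3)$ for $i\le3$, with Gram matrix equal to that block except that $\langle u_3,u_1\rangle=G_{31}+\eta_3$.

Let $4\le j\le n$. Suppose that $u_1,\dots,u_{j-1}$ have been constructed with

$$
|u_i|=|v_i|,\qquad u_i=v_i+O(\eta_{j-1}),\qquad \eta_{j-1}:=\langle u_{j-1},u_{j-3}\rangle-G_{j-1,j-3}>0,
$$

and that $\eta_{j-1}\to0$ as $\eta_3\to0$. Let $\Gamma_0$ and $\Gamma$ be the Gram matrices of $(v_{j-1},v_{j-3})$ and $(u_{j-1},u_{j-3})$. Then

$$
\Gamma=\Gamma_0+\eta_{j-1}\begin{pmatrix}0&1\\1&0\end{pmatrix}.
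$$

Let $\tilde u_j$ be the vector in the span of $u_{j-1},u_{j-3}$ whose inner products with them are $G_{j,j-1}$ and $G_{j,j-3}$. With $\mathbf 1=(1,1)^T$, its coefficient vector is $\Gamma^{-1}\Gamma_0\mathbf 1$. Hence $\tilde u_j=v_j+O(\eta_{j-1})$, and

$$
|\tilde u_j|^2=\mathbf 1^T\Gamma_0\Gamma^{-1}\Gamma_0\mathbf 1=G_{jj}-2\eta_{j-1}+O(\eta_{j-1}^2)<G_{jj}.
$$

The span has a unit normal equal to $\nu_j/|\nu_j|+O(\eta_{j-1})$. Obtain $u_j$ by adding to $\tilde u_j$ the positive multiple of this normal that makes $|u_j|^2=G_{jj}$. Then

$$
u_j=v_j+\sqrt{2\eta_{j-1}}\,\frac{\nu_j}{|\nu_j|}+O(\eta_{j-1}),
$$

$$
\eta_j:=\langle u_j,u_{j-2}\rangle-G_{j,j-2}=\frac{\sqrt{2\eta_{j-1}}}{|\nu_j|}+O(\eta_{j-1}).
$$

Thus $\eta_j$ is positive and tends to zero with $\eta_3$. Moreover $\eta_{j-1}=O(\eta_j^2)$ and $u_j=v_j+\eta_j\nu_j+O(\eta_j^2)$. This completes the induction.

By continuity, $t:=\eta_n$ takes every sufficiently small positive value. We have $u_i=v_i+O(t^2)$ for $i<n$, and $u_n=v_n+t\nu_n+O(t^2)$. The Gram matrix $P(t)$ of the $u_i$ therefore equals $G+tH+O(t^2)$. It agrees with $G$ on the diagonal and on the support of $T$, except that the entries $(1,3)$ and $(3,1)$ are larger by $\eta_3$. For small $t$, resetting these two entries gives a point of $\mathcal Q$, by (4.2). Hence

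$$
\mathrm{dist}(P(t),\mathcal Q)\le\sqrt2\,\eta_3=O(t^{2^{n-3}})=O(t^q).\qquad\square
$$
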